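# On the locality gap of block coordinate descent for squared-stress multidimensional scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coordinate descent methods are used in multidimensional scaling because the subproblem associated with one point can be solved globally. We determine how much global minimization over blocks can guarantee. Consider the squared stress of $n$ points in $\mathbb{R}^d$, with all dissimilarities given but not necessarily consistent. For $n\ge 100d^2k$, the worst ratio between the stress of a configuration that cannot be improved by relocating $k$ points and the optimal stress is $\Theta(d^2n^2/k^2)$, with absolute constants. For $n\ge 100dk$, there are open sets of data and initial points on which every monotone method that moves at most $k$ points per iteration remains forever a factor $\Omega(n^2/k^2)$ above the optimum, whatever the order of its models. In fixed dimension, a constant-factor guarantee from arbitrary initial points is therefore possible exactly when the blocks contain a constant fraction of the points. If $O(k^2)$ distances are missing and $n$ is large enough, no finite ratio holds, even for exact data with a unique solution.

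## 1 Introduction

A coordinate descent (CD) method modifies a few variables at a time, so it can afford to look far from the current point and may leave the basin of a local minimizer. This is one of the motivations of the high-order CD methods of Amaral, Andreani, Birgin, Marcondes, and Martínez [1]. They proved that, when subproblems are solved globally, limit points globally minimize a regularized Taylor model on each block that is used infinitely often. In their multidimensional scaling experiments, one-point blocks combined with reflections of points found global minimizers more often than gradient and Newton methods. The guarantees in [1], like those later obtained for greedy block selection [8], concern stationarity. They do not bound the final value of the objective function in terms of the optimal one.

Up to a constant factor, the objective function of those experiments is the squared stress [13]. With complete data it is

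$$f(X)=\frac12\sum_{i<j}\big(\|x_i-x_j\|^2-\delta_{ij}\big)^2, \tag{1}$$

where $x_1,\dots,x_n\in\mathbb{R}^d$ are the rows of $X$ and $\delta_{ij}\ge0$ are the squared dissimilarities. Global minimization with respect to one point is tractable [3], and CD almost always succeeds in experiments with exact random data [9]. On the other hand, Song et al. [12] and Criscitiello, McRae, Rebjock, and Boumal [7] exhibited non-global local minimizers for exact data. Local minimality therefore gives no finite approximation ratio. Such minimizers disappear when the dimension is relaxed [7, 6], and Yan and Zhao [14] showed that one extra dimension is enough. These theorems assume exact data and concern small displacements of all the points.

Here we keep the dimension $d$, allow arbitrary data, and consider arbitrary displacements of $k$ points. Let $f^*$ be the minimum of (1). Let $\Gamma(n,d,k)$ be the worst value of $f(X)/f^*$ over configurations that no such displacement improves. In local search this quantity is called the locality gap [2]. It measures the best that higher-order models or better subproblem solvers could ensure. Our main result is

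$$\Big(\frac{dn}{71k}\Big)^2\le\Gamma(n,d,k)\le\Big(\frac{800\,dn}{k}\Big)^2\qquad\text{whenever } n\ge100d^2k. \tag{2}$$

We are not aware of earlier bounds on this gap. The lower bound uses Euclidean distances in $\mathbb{R}^{d+1}$. A variant of the example, without the factor $d^2$, traps all monotone block methods on open sets of data and initial points. For $k=1$, a third-order instance of the algorithm of [1] achieves the ratio $O(d^2n^2)$.

Section 2 collects the optimality conditions that we need. The examples are constructed in Section 3, and the upper bounds are proved in Section 4. Section 5 applies them to algorithms. Section 6 discusses the scope of the results, and Section 7 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ for the associated inner product. The vector of ones is $\mathbf 1$, and $X$ is *centered* if $X^T\mathbf 1=0$. The positive part of a symmetric matrix $A$ is $A_+$. Throughout, $n\ge2$, $d\ge1$, and $1\le k\le n$.

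## 2 Background on block optimality conditions

**Definition 2.1.** *A $k$-move is a matrix $S\in\mathbb{R}^{n\times d}$ with at most $k$ nonzero rows. A configuration $X$ is $k$-optimal if $f(X+S)\ge f(X)$ for every $k$-move $S$. The locality gap $\Gamma(n,d,k)$ is the least $\Gamma\ge1$ such that $f(X)\le\Gamma f^*$ for all data and all $k$-optimal $X$.*

For a symmetric matrix $E$, let $\mathcal K(E)_{ij}=\frac12(E_{ii}+E_{jj})-E_{ij}$. If $a$ is the diagonal of $E$, then $\mathcal K(E)=\frac12(a\mathbf 1^T+\mathbf 1a^T)-E$. When $E\mathbf 1=0$ these two terms are orthogonal, which gives the known identity [7, Section 3.3]

$$\|\mathcal K(E)\|^2=\|E\|^2+\frac n2\|a\|^2+\frac12(\operatorname{tr}E)^2\ \ge\ \|E\|^2+(\operatorname{tr}E)^2. \tag{3}$$

We regard $\delta$ as a symmetric matrix with zero diagonal and associate with $X$ the quantities

$$R=\mathcal K(XX^T)-\tfrac12\delta,\qquad q_i=-\sum_jR_{ij},\qquad Q=\operatorname{diag}(q),\qquad W=R+Q.$$

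Then $f(X)=\|R\|^2$ and $W\mathbf 1=0$. By (3), $f$ is coercive on centered configurations, so $f^*$ is attained. For every symmetric $E$,

$$\langle R,\mathcal K(E)\rangle=-\langle W,E\rangle. \tag{4}$$

Consequently,

$$f(\tilde X)-f(X)=-2\langle W,E\rangle+\|\mathcal K(E)\|^2,\qquad E=\tilde X\tilde X^T-XX^T. \tag{5}$$

In particular, $X$ is stationary if and only if $WX=0$. For centered $X$, we put $C=X^TX$ and denote its smallest eigenvalue by $\lambda$.

Let $\phi_i(s)$ be the change in $f$ when only $x_i$ is replaced with $x_i+s$. For $\beta\in[0,1]$, consider the condition

$$\phi_i(s)+\frac{1-\beta}{2}\|s\|^4\ge0\quad\text{for all } i \text{ and all } s\in\mathbb{R}^d. \tag{6}$$

It implies stationarity, and for $\beta=1$ it is $1$-optimality. Smaller values of $\beta$ will account for regularization.

**Theorem 2.1.** *Assume that $X$ is centered and stationary. Then*

$$\phi_i(s)=2s^T(C-q_iI)s+\frac n2\big(\|x_i+s\|^2-\|x_i\|^2\big)^2-\frac12\|s\|^4. \tag{7}$$

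*If (6) holds, then $q_i+\beta(e^Tx_i)^2\le e^TCe$ for all $i$ and all unit vectors $e$. In particular, $q_i\le\lambda$.*

*Proof:* Let $b=s^Tx_i+\frac12\|s\|^2$. For $j\ne i$, the entries $R_{ij}$ and $R_{ji}$ increase by $b-s^Tx_j$. Since $RX=-QX$ and $X$ is centered,

$$\sum_{j\ne i}R_{ij}(b-s^Tx_j)=-\tfrac12q_i\|s\|^2,\qquad \sum_{j\ne i}(b-s^Tx_j)^2=nb^2+s^TCs-\tfrac14\|s\|^4.$$

This gives (7). If $e^Tx_i\ne0$, substitute the reflection $s=-2(e^Tx_i)e$ into (6). Otherwise, substitute $s=te$, divide by $t^2$, and let $t\to0$. $\square$

The next condition is obtained by averaging over moves, as is customary in local search [2]. It says that a simultaneous displacement cannot gain much if its individual parts are cheap.

**Theorem 2.2.** *Assume that $X$ is $k$-optimal. Then, for every matrix $S$ with rows $s_1,\dots,s_n$,*

$$\frac{k-1}{n-1}\big(f(X)-f(X+S)\big)\le\sum_i\phi_i(s_i).$$

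*Proof:* Each term of (1) involves two points. Hence applying only the displacements with indices in $K$ changes $f$ by $\sum_{i\in K}\phi_i(s_i)+\sum_{\{i,j\}\subseteq K}\psi_{ij}$, where $\psi_{ij}$ does not depend on $K$. Let $\Phi$ and $\Psi$ be these two sums for $K=\{1,\dots,n\}$, and let $\tau=(k-1)/(n-1)$. Averaging over the sets of size $k$ gives $\Phi+\tau\Psi\ge0$. Since $\Phi\ge0$, we obtain $-\tau(\Phi+\Psi)\le\Phi$. $\square$

We also need a sufficient condition. For an index set $J$, let $C(J)$ be the scatter matrix of the corresponding points, defined by $s^TC(J)s=\min_b\sum_{j\in J}(b-s^Tx_j)^2$.

**Theorem 2.3.** *Assume that $X$ is stationary and that the rows of $S$ vanish outside $K$. Then*

$$f(X+S)-f(X)\ge2\sum_{i\in K}s_i^TC(K^c)s_i-2\langle W,SS^T\rangle.$$

*Proof:* In (5), $\langle W,E\rangle=\langle W,SS^T\rangle$ because $WX=0$. For $i\in K$ and $j\notin K$, we have $\mathcal K(E)_{ij}=\mathcal K(E)_{ji}=b_i-s_i^Tx_j$, where $b_i$ does not depend on $j$. Discard all the other entries of $\mathcal K(E)$. $\square$

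## 3 Lower bounds

The data of our example have $d$ large coordinates and one very small coordinate. A good configuration discards the small one. The bad configuration discards a large one and magnifies the small one in its place.

Assume that $n\ge100dk$ and define

$$\bar d=\max\{d-1,1\},\quad \ell=4\Big\lfloor\frac{n}{8\bar d}\Big\rfloor,\quad m=\bar d\ell,\quad\kappa=\frac nm,\quad\theta=\frac km.$$

Then $0.46n\le m\le n/2$, so $2\le\kappa\le2.2$ and $\theta\le k/\ell\le1/46$. Take disjoint index sets $J_1,\dots,J_{d-1}$ of size $\ell$ and $J_d$ of size $m$. Let $J_0$ contain the remaining indices.

For $1\le j\le d$, let $v_j$ and $w_j$ be unit vectors supported on $J_j$, with entries $\pm|J_j|^{-1/2}$ there, such that the four pairs of signs occur equally often. These $2d$ vectors and $\mathbf 1$ are mutually orthogonal.

There are two variants, selected by $\chi\in\{0,1\}$. Put

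$$g=(1-\chi)(d-1),\quad b=2+(\kappa+1)g,\quad\mu_0=1+\frac{\kappa g}{2},\quad\mu=\mu_0+\frac{\kappa b}{2},\quad\lambda=(1+6\theta)\mu.$$

Note that $g\le b\le\mu$ and $\mu\ge3$. Define

$$y=\sqrt{\mu+b}\;w_d+\chi\sum_{j<d}w_j,$$

$$X=\big[\sqrt{4\mu}\,v_1,\dots,\sqrt{4\mu}\,v_{d-1},\sqrt\lambda\,v_d\big],\qquad Y=\big[\sqrt{4\mu-1}\,v_1,\dots,\sqrt{4\mu-1}\,v_{d-1},\,y\big].$$

The data $\delta$ are the squared distances between the rows of $[\,Y,\ \sqrt{\lambda-\mu}\,v_d\,]$. These rows affinely span $\mathbb{R}^{d+1}$, so $f^*>0$.

**Theorem 3.1.** *Assume that $n\ge100dk$. In both variants,*

$$f(X+S)\ge f(X)+\theta\mu\|S\|^2\quad\text{for every } k\text{-move } S. \tag{8}$$

*Moreover, $f(X)/f(Y)\ge(dn/(71k))^2$ if $\chi=1$, and $f(X)/f(Y)\ge2(n/(22k))^2$ if $\chi=0$.*

*Proof:* We first verify stationarity. We have $R=\mathcal K(E)$, where

$$E=\sum_{j<d}v_jv_j^T+\mu v_dv_d^T-yy^T.$$

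The diagonal $a$ of $E$ equals $g/m$ on $J_1,\dots,J_{d-1}$, equals $-b/m$ on $J_d$, and vanishes on $J_0$. Thus $\operatorname{tr}E=g-b=-2\mu_0$, and

$$q_i=-\tfrac12(na_i+\operatorname{tr}E)=\begin{cases}1,& i\in J_1\cup\dots\cup J_{d-1},\\ \mu,& i\in J_d,\\ \mu_0,& i\in J_0.\end{cases}$$

Hence $Qv_j=Ev_j$ for all $j$. Also $a^Tv_j=\mathbf 1^Tv_j=0$. Since

$$W=Q+\tfrac12(a\mathbf 1^T+\mathbf 1a^T)-E, \tag{9}$$

it follows that $WX=0$.

Now let $|K|\le k$, and let $z$ be a vector supported on $K$. By (9), the bound $|a_i|\le\mu/m$, and the Cauchy–Schwarz inequality,

$$z^TWz\le\sum_i\big(q_i+\theta\mu+ky_i^2\big)z_i^2.$$

On $J_d$ we have $q_i+ky_i^2=\mu+\theta(\mu+b)\le(1+2\theta)\mu$. Elsewhere, $q_i+ky_i^2\le\max\{2,\mu_0\}\le\mu$. Therefore

$$z^TWz\le(1+3\theta)\mu\|z\|^2. \tag{10}$$

On the other hand, since $X$ is centered and $|K|\le n-|K|$,

$$C(K^c)=C-\sum_{i\in K}x_ix_i^T-\frac{1}{n-|K|}\Big(\sum_{i\in K}x_i\Big)\Big(\sum_{i\in K}x_i\Big)^T\succeq C-2\sum_{i\in K}x_ix_i^T.$$

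All the points lie on the coordinate axes, so the last matrix is diagonal. Its first $d-1$ diagonal entries are at least $4\mu(1-2k/\ell)\ge3\mu$. Its last one is at least

$$\lambda(1-2\theta)=(1+4\theta-12\theta^2)\mu\ge(1+3.5\theta)\mu.$$

Theorem 2.3, with (10) applied to the columns of $S$, now gives (8).

Finally, the residual matrix of $Y$ is $-6\theta\mu\,\mathcal K(v_dv_d^T)$. By (3) and $\theta=\kappa k/n$,

$$f(Y)=36\theta^2\mu^2\,\frac{3+\kappa}{2}\le\Big(\frac{22\mu k}{n}\Big)^2,\qquad f(X)\ge\|E\|^2\ge\mu^2+\|y\|^4.$$

If $\chi=1$, then $\mu=1+\kappa\le3.2$ and $\|y\|^2\ge d$. If $\chi=0$, then $\|y\|^2\ge\mu$. Both ratios follow. $\square$

A bad fixed point could be harmless if small perturbations removed it. We show that this does not happen for $\chi=0$. Call $X^0,X^1,\dots$ a *monotone $k$-block sequence* if each $X^{t+1}-X^t$ is a $k$-move and $f(X^{t+1})\le f(X^t)$. The blocks and the steps may be chosen with full knowledge of the problem. The last part of the proof adapts the usual capture argument [4].

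**Theorem 3.2.** *Assume that $n\ge100dk$ and $\chi=0$. Then $X$ is a strict local minimizer up to rigid motions. Moreover, there are a neighborhood $\mathcal N$ of $\delta$ and an open neighborhood $\mathcal U$ of $X$ such that, for all data in $\mathcal N$, every monotone $k$-block sequence that starts in $\mathcal U$ satisfies*

$$f(X^t)\ge\Big(\frac{n}{22k}\Big)^2f^*>0\quad\text{for all } t.$$

*Proof:* Let $S$ be centered. Write $S=XA+Z$, where the columns $z_1,\dots,z_d$ of $Z$ are orthogonal to $\mathbf 1$ and to the range of $X$. By (5) and (3), the coefficient of $t^2$ in $f(X+tS)$ is at least

$$\|X(A+A^T)X^T\|^2+2\sum_{j=1}^d\big(C_{jj}\|z_j\|^2-z_j^TWz_j\big)+2\kappa\lambda\sum_{i\in J_d}S_{id}^2. \tag{11}$$

By (9), $z_j^TWz_j\le\mu\|z_j\|^2+(y^Tz_j)^2$. For $j<d$, we use $C_{jj}=4\mu$ and $\|y\|^2\le2\mu$. For $j=d$, we use that $y$ is supported on $J_d$ and $X^Ty=0$, which gives

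$$(y^Tz_d)^2\le2\mu\sum_{i\in J_d}S_{id}^2\le\kappa\lambda\sum_{i\in J_d}S_{id}^2.$$

As $0<\lambda-\mu\le\mu$, expression (11) is at least $\|X(A+A^T)X^T\|^2+2(\lambda-\mu)\|Z\|^2$. This vanishes only if $S=XA$ with $A$ skew-symmetric. Thus, among centered configurations, the Hessian is positive definite transversally to the compact orbit $\{XO: O^TO=I\}$.

Let $\operatorname{dist}(X')$ be the distance from $X'$ to the set of configurations congruent to $X$. We have shown that there is $\epsilon>0$ such that $f(X')>f(X)$ whenever $0<\operatorname{dist}(X')\le2\epsilon$.

Write $f'$ for the stress with data $\delta'$. We claim that there is $\epsilon'\in(0,\epsilon)$ with the following property. If $\operatorname{dist}(X')\le\epsilon'$ and $\|\delta'-\delta\|\le\epsilon'$, then every $k$-move with $f'(X'+S)\le f'(X')$ has $\|S\|<\epsilon$.

After a rigid motion, we may assume that $\|X'-X\|\le\epsilon'$. The polynomials $f'(X'+S)-f'(X')$ and $f(X+S)-f(X)$ in $S$ have the same quartic part, and their other coefficients differ by $O(\epsilon')$. On $k$-moves the quartic part is at least $\frac12(n-k)\sum_i\|s_i\|^4$. Together with (8), this shows that the second polynomial is at least $c\|S\|^4$ on $k$-moves, for some $c>0$. If $\epsilon'$ is small, the first polynomial is therefore positive on all $k$-moves with $\|S\|\ge\epsilon$. This proves the claim.

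By compactness, there is $\eta>0$ such that $f\ge f(X)+3\eta$ on the shell $\epsilon'\le\operatorname{dist}\le2\epsilon$. Choose $\mathcal N$ so small that the claim applies and $|f'-f|\le\eta$ both on $\{\operatorname{dist}\le2\epsilon\}$ and at $Y$. Let

$$\mathcal U=\{X':\operatorname{dist}(X')<\epsilon',\ f(X')<f(X)+\eta\}.$$

A sequence that starts in $\mathcal U$ and is monotone for $f'$ satisfies $f'(X^t)<f(X)+2\eta$, so it never enters the shell. By the claim, it cannot jump over the shell. Hence $f'(X^t)\ge f(X)-\eta$ for all $t$, whereas $\min f'\le f(Y)+\eta$. We may take $\eta$ as small as we wish, so the ratio follows from Theorem 3.1. Finally, $\sqrt{f^*}$ is a Lipschitz function of the data, so it remains positive near $\delta$. $\square$

The experiments in [1] use exact but incomplete data. In that setting the gap is infinite, and the number of missing distances need not grow with $n$.

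**Theorem 3.3.** *Let $m=k+50$ and assume that $n>2(d+1)m$. There are $n$ points in $\mathbb{R}^d$ such that, after fewer than $4m^2$ of their distances are deleted, the remaining ones determine the points up to congruence, and the stress restricted to the known pairs has a $k$-optimal configuration with positive value.*

*Proof:* Place $m$ points at each of $\pm e_1,\dots,\pm e_{d-1}$ and call them anchors. Add two groups $A$ and $B$, each with $m$ points at $e_d$ and $m$ at $-e_d$. Place the remaining $n_0\ge1$ points at the origin. Number the points of each half of $A$ and of $B$ from $1$ to $m$. Delete the distances between points of $A$ and points of $B$ that have different numbers.

The distances that do not join $A$ to $B$ determine the configuration up to congruence and a reflection of $B$ in $e_d^\perp$. The retained distances between $A$ and $B$ exclude that reflection.

Define $X$ by multiplying the anchors by $\sqrt{1+\eta}$, the points of $A$ by $\sqrt{1-\epsilon}$, and the points of $B$ by $-\sqrt{1-\epsilon}$. Set $R_{ij}=0$ on the deleted pairs. By symmetry, $\sum_jR_{ij}(x_i-x_j)=0$ holds for all $i$ provided that

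$$\big(4m(d+1)+n_0\big)\eta=4m\epsilon,\qquad(8m+n_0)\epsilon+2m(d-1)(\epsilon-\eta)=8(1-\epsilon).$$

The solution of this linear system satisfies $0<\eta\le\epsilon/2$ and $\epsilon\le16/n\le0.1$. Thus $X$ is stationary and has positive stress.

Every entry of $R$ has modulus at most $2\epsilon$, except for at most two entries per row, which have modulus at most $2$. The absolute row sums of $R$ are therefore at most $36$, and $W\preceq72I$.

The proof of Theorem 2.3 remains valid if, for each $i\in K$, the set $K^c$ is replaced with the unmoved points whose distance to $i$ is known. For $|K|\le k$, this set contains $50$ opposite pairs on every axis. Its scatter matrix is then at least $100(1-\epsilon)I\succeq90I$. Hence $X$ is $k$-optimal. $\square$

## 4 Upper bounds

We return to complete, arbitrary data. In this section, $X$ is centered and satisfies (6) for some $\beta\in(0,1]$, and $Y$ is a centered global minimizer with residual matrix $N$. Define

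$$\rho=\|R\|=\sqrt{f(X)},\qquad\nu=\|N\|=\sqrt{f^*},\qquad T=\lambda I-Q,\qquad M=W+XX^T.$$

By Theorem 2.1, the diagonal entries $t_i$ of $T$ are nonnegative. Since $R-N=\mathcal K(XX^T-YY^T)$,

$$\xi^T(M-\lambda I)\xi+\xi^TT\xi=\|Y^T\xi\|^2+\xi^TN\xi\qquad\text{for all }\xi\perp\mathbf 1. \tag{12}$$

The first theorem reduces the problem to bounding $\lambda$ when $W$ has a large eigenvalue.

**Theorem 4.1.** *We have $\rho\le(d+2)(\lambda+3\nu)$. If $\lambda>0$ and $W\preceq\frac32\lambda I$, then $\rho\le5\nu$.*

*Proof:* Write $Y=Y_1+Y_2$, where the columns of $Y_1$ lie in the range of $X$ and $X^TY_2=0$. Put

$$G=Y_1^TY_1,\quad H=Y_2^TY_2,\quad h=\operatorname{tr}H,\quad E_1=XX^T-Y_1Y_1^T,\quad\Delta=\|R-N\|.$$

Then $\rho\le\Delta+\nu$. By (4) and $WX=0$,

$$\Delta^2\le\langle R,R-N\rangle+\nu\Delta=\langle W,Y_2Y_2^T\rangle+\nu\Delta. \tag{13}$$

By (3),

$$\Delta^2\ge\|E_1\|^2+2\langle G,H\rangle+\|H\|^2+(\operatorname{tr}E_1-h)^2. \tag{14}$$

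Let $\omega=\Delta^2-\|H\|^2$. Since $E_1$ has rank at most $d$, (14) gives

$$\omega\ge\frac{(\operatorname{tr}E_1)^2}{d}+(\operatorname{tr}E_1-h)^2\ge\frac{h^2}{d+1}.$$

As $\|H\|\le h$, both $h$ and $\Delta$ are at most $\sqrt{(d+2)\omega}$. Applying (12) to the columns of $Y_2$ gives $\langle W,Y_2Y_2^T\rangle\le(\lambda+\nu)h+\|H\|^2$. Hence, by (13), $\omega\le(\lambda+2\nu)\sqrt{(d+2)\omega}$. It follows that $\Delta\le(d+2)(\lambda+2\nu)$, which proves the first assertion.

If $\lambda>0$, the polar decomposition gives $Y_1=OG^{1/2}$, where the columns of $O$ form an orthonormal basis of the range of $X$. Let $\tilde C=O^TXX^TO\succeq\lambda I$. Then

$$\|E_1\|^2+\|H\|^2=\|\tilde C-G\|^2+\|H\|^2\ge2\langle\tilde C-G,H\rangle,$$

so (14) yields $\Delta^2\ge2\lambda h$. If $W\preceq\frac32\lambda I$, then (13) gives $\Delta^2\le\frac34\Delta^2+\nu\Delta$, and $\Delta\le4\nu$. $\square$

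Next we show that each large eigenvalue of $W$ produces a direction along which individual points can be reflected at small cost.

**Theorem 4.2.** *Assume that $0<\gamma\le\lambda/2$, that $\nu\le\gamma/2$, and that $W$ has exactly $r\ge1$ eigenvalues larger than $\lambda+\gamma$. Then there is $F\in\mathbb{R}^{d\times r}$ with orthonormal columns such that $U=XF$ satisfies*

$$\lambda I\preceq U^TU\preceq(\lambda+\nu)I \tag{15}$$

*and, for every $u$ in the range of $U$,*

$$\sum_i\min\{t_i,\gamma\}\,u_i^2\le3\nu\|u\|^2,\qquad u^TTu\le\frac{3\nu(\lambda+\rho)}{\gamma}\|u\|^2. \tag{16}$$

*Proof:* Let $\mathcal E$ be the sum of the range of $X$ and the span of the $r$ corresponding eigenvectors of $W$. Since $WX=0$ and $W\mathbf 1=0$, the sum is orthogonal, has dimension $d+r$, and is orthogonal to $\mathbf 1$. The matrix $M$ acts as $XX^T$ on the first summand and as $W$ on the second. In particular, $M\succeq\lambda I$ on $\mathcal E$.

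Choose an $r$-dimensional subspace $\Xi\subseteq\mathcal E\cap\ker Y^T$. Write each $\xi\in\Xi$ as $u+\zeta$, where $u$ collects its spectral components for the eigenvalues of $M$ in $[\lambda,\lambda+\gamma]$. Then $u$ lies in the range of $X$. By (12) and $\nu\le\gamma/2$,

$$u^T(M-\lambda I)u+\frac\gamma2\|\zeta\|^2+\xi^TT\xi\le\nu\|u\|^2. \tag{17}$$

The terms on the left are nonnegative, so the linear map $\xi\mapsto u$ is injective. Choose $F$ so that the range of $XF$ is the image of this map.

If $e$ is a unit vector in the range of $F$, then (17) with $u=Xe$ gives $(e^TCe)^2\le e^TC^2e\le(\lambda+\nu)e^TCe$. This proves (15).

Suppose now that $0\preceq\hat T\preceq T$ and $\zeta^T\hat T\zeta\le c\|\zeta\|^2$. By the triangle inequality, the Cauchy–Schwarz inequality, and (17),

$$u^T\hat Tu\le\big(\sqrt{\xi^TT\xi}+\sqrt c\,\|\zeta\|\big)^2\le(1+2c/\gamma)\,\nu\|u\|^2.$$

The first inequality in (16) follows with $\hat T=\operatorname{diag}(\min\{t_i,\gamma\})$ and $c=\gamma$. For the second, take $\hat T=T=\lambda I+R-W$ and $c=\lambda+\rho$, which is valid because $W\succeq0$ on $\mathcal E$. $\square$

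These two results suffice for one-point blocks.

**Theorem 4.3.** *If (6) holds with $\beta\in(0,1]$, then $f(X)\le(36dn/\beta)^2f^*$.*

*Proof:* By Theorem 4.1, it is enough to exclude the case in which $\lambda>10n\nu/\beta$ and $W$ has an eigenvalue larger than $\frac32\lambda$. In that case, apply Theorem 4.2 with $\gamma=\lambda/2$, and let $u$ be a column of $U$.

Theorem 2.1 and (15) give $t_i\ge\beta u_i^2-\nu$. Moreover, $u_i^2\le\lambda+\nu\le\frac52\gamma$. Thus $\min\{t_i,\gamma\}\ge\frac25\beta u_i^2-\nu$. By (16),

$$\frac{2\beta}{5n}\|u\|^4\le\frac{2\beta}5\sum_iu_i^4\le4\nu\|u\|^2.$$

Hence $\lambda\le\|u\|^2\le10n\nu/\beta$, a contradiction. $\square$

To gain the factor $k^2$, we must combine many cheap individual displacements into one that decreases $f$ substantially. We use a property of the nearest correlation matrix problem that is essentially due to Higham [10]. The short proof below uses the dual formulation of [11].

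**Theorem 4.4.** *Assume that $B$ is symmetric with positive diagonal. Then there is a diagonal matrix $\Lambda\succeq0$ such that $(B-\Lambda)_+$ and $B$ have the same diagonal.*

*Proof:* The function $\frac12\|(B-\Lambda)_+\|^2+\langle B,\Lambda\rangle$ is differentiable and coercive on the nonnegative diagonal matrices. Let $\Lambda$ minimize it and put $G=(B-\Lambda)_+$. The partial derivatives are $B_{ii}-G_{ii}$. Hence $G_{ii}\le B_{ii}$, with equality if $\Lambda_{ii}>0$. If $\Lambda_{ii}=0$, equality follows from $G\succeq B-\Lambda$. $\square$

**Theorem 4.5.** *If $X$ is $k$-optimal, then*

$$f(X)\le\big(800\,d\,\max\{n/k,\ 40d^2\}\big)^2f^*.$$

*Proof:* By Theorem 4.3, we may assume that $k\ge2$. By Theorem 4.1, we may assume that $\lambda>10^4d^2\nu$ and that $W$ has an eigenvalue larger than $\frac32\lambda$. It then suffices to prove that $\lambda\le256(n/k)\nu$.

Set $\gamma=\lambda/(20d)$ and $\eta=\nu/\gamma$. Then $\eta\le1/(500d)$, and $\rho\le4d\lambda$ by Theorem 4.1. Take $r$, $F$, and $U$ from Theorem 4.2. In this proof, $u_i\in\mathbb{R}^r$ denotes the $i$th row of $U$.

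Let $J=\{i: t_i\le\gamma,\ u_i\ne0\}$, and let $U_1$ be $U$ with the rows in $J$ replaced with zero. By (15), $\|U\|^2\le2r\lambda$. By (16),

$$\sum_{i\in J}t_i\|u_i\|^2\le3\nu\|U\|^2,\qquad U_1^TU_1\preceq3\eta\,U^TU,\qquad\langle T,UU^T\rangle\le3\eta(\lambda+\rho)\|U\|^2. \tag{18}$$

In particular, $J$ is nonempty. We will replace each $u_i$, $i\in J$, with another vector of the same length.

*Step 1: the target.* Define

$$A=R+UU^T=W+UU^T-\lambda I+T,$$

and let $B$ be the principal submatrix of $A-N$ indexed by $J$. Its diagonal entries are $\|u_i\|^2>0$. For a suitable vector $a$,

$$A-N=\tfrac12(a\mathbf 1^T+\mathbf 1a^T)+YY^T-X(I-FF^T)X^T.$$

Hence $A-N$, and so $B$, has at most $d+1$ positive eigenvalues.

The ranges of $W$ and $U$ are orthogonal. By (15), $W+UU^T$ therefore has exactly $r$ eigenvalues larger than $\lambda+\gamma$. Since $t_i\le\gamma$ on $J$ and $\nu\le\gamma$, interlacing and Weyl's inequality show that $B$ has at most $r$ eigenvalues larger than $3\gamma$.

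The matrix $(B-\Lambda)_+$ of Theorem 4.4 inherits both eigenvalue counts, because $\Lambda\succeq0$. Keep its $r$ largest eigenvalues (all of them if $|J|\le r$), and write the truncated matrix as $\bar Z\bar Z^T$. After padding with zeros, $\bar Z\in\mathbb{R}^{n\times r}$ has zero rows outside $J$. At most $d$ positive eigenvalues were discarded, each of size at most $3\gamma$. Consequently,

$$\|\bar z_i\|\le\|u_i\|,\qquad\sum_{i\in J}\big(\|u_i\|^2-\|\bar z_i\|^2\big)\le3d\gamma=0.15\lambda. \tag{19}$$

The inner product of $B-\Lambda$ with the truncated matrix is the squared norm of the latter. Since $\Lambda\succeq0$,

$$\langle A-N,\bar Z\bar Z^T\rangle\ge\|\bar Z^T\bar Z\|^2. \tag{20}$$

*Step 2: the displacement.* For $i\in J$, choose a unit vector $\hat z_i$ such that $\bar z_i=\|\bar z_i\|\hat z_i$. Let $\varepsilon_i$ be independent random signs with means $\|\bar z_i\|/\|u_i\|$. Let $\varepsilon_0$ be a further independent sign with mean zero. Define

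$$\tilde u_i=\varepsilon_0\varepsilon_i\|u_i\|\hat z_i\ \ (i\in J),\qquad\tilde u_i=u_i\ \ (i\notin J),\qquad\tilde X=X+(\tilde U-U)F^T.$$

Every point keeps its norm, and $\tilde X\tilde X^T-XX^T=\tilde U\tilde U^T-UU^T$ has zero diagonal.

*Step 3: the gain.* By (5), $WU=0$, and the definition of $A$,

$$\begin{aligned}f(\tilde X)-f(X)&=-2\langle W,\tilde U\tilde U^T\rangle+\|\tilde U\tilde U^T-UU^T\|^2\\&=-2\langle A,\tilde U\tilde U^T\rangle+\|\tilde U^T\tilde U\|^2+2\langle T,UU^T\rangle+\|U^TU-\lambda I\|^2-r\lambda^2.\end{aligned} \tag{21}$$

The expectation of $\tilde U\tilde U^T$ is $U_1U_1^T+\bar Z\bar Z^T$ plus a nonnegative diagonal matrix. The diagonal of $A$ is nonnegative and $A\succeq-\rho I$. Thus (18) and (20) give

$$\mathbb{E}\langle A,\tilde U\tilde U^T\rangle\ge\|\bar Z^T\bar Z\|^2-(\nu+3\eta\rho)\|U\|^2.$$

Furthermore, $\tilde U^T\tilde U=\bar Z^T\bar Z+P$, where

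$$P=U_1^TU_1+\sum_{i\in J}\big(\|u_i\|^2-\|\bar z_i\|^2\big)\hat z_i\hat z_i^T.$$

By (18) and (19), $\|P\|\le6\eta\sqrt r\lambda+0.15\lambda\le0.2\sqrt r\lambda$. Hence

$$\|\tilde U^T\tilde U\|^2\le2\|\bar Z^T\bar Z\|^2+0.08\,r\lambda^2.$$

When these bounds are substituted into (21), the terms in $\bar Z$ cancel. Using (15) and (18), we obtain

$$\mathbb{E}f(\tilde X)-f(X)\le-0.92\,r\lambda^2+r\nu^2+2r\lambda\big(2\nu+6\eta(\lambda+2\rho)\big)\le-\tfrac12r\lambda^2. \tag{22}$$

The last inequality holds because $6\eta(\lambda+2\rho)\le54d\eta\lambda\le0.108\lambda$ and $\nu\le10^{-4}\lambda$.

*Step 4: the cost.* The displacement $s_i=F(\tilde u_i-u_i)$ vanishes outside $J$, preserves $\|x_i\|$, and has norm at most $2\|u_i\|$. By (7), (15), and (18),

$$\sum_i\phi_i(s_i)\le\sum_{i\in J}2(\nu+t_i)\|s_i\|^2\le32\nu\|U\|^2\le64r\lambda\nu.$$

Apply Theorem 2.2 to each realization and take expectations. By (22),

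$$\frac{k-1}{n-1}\cdot\frac{r\lambda^2}{2}\le64r\lambda\nu.$$

Since $k\ge2$, this gives $\lambda\le256(n/k)\nu$. $\square$

**Corollary 4.1.** *The bounds (2) hold if $n\ge100d^2k$, and also if $k=1$ and $n\ge100d$. For fixed $d$, we have $\Gamma(n,d,k)=\Theta(n^2/k^2)$ throughout the range $1\le k\le n$.*

*Proof:* Combine Theorems 3.1, 4.3, and 4.5. When $n<100dk$, the lower bound in the last assertion follows from $\Gamma\ge1$. $\square$

## 5 Consequences for coordinate descent algorithms

For fixed $d$, the lower bound of Theorem 3.2 is attained, up to a constant, by the maximum block improvement method [5].

**Theorem 5.1.** *Assume that the data are complete and that, for all $t$, $X^{t+1}$ minimizes $f$ among the configurations obtained from $X^t$ by a $k$-move. Then $\lim_tf(X^t)\le\Gamma(n,d,k)f^*$ for every $X^0$.*

*Proof:* The centered iterates are bounded. Let $\bar X$ be one of their limit points, so that $f(X^t)$ decreases to $f(\bar X)$. For any $k$-move $S$, taking limits in $f(X^{t+1})\le f(X^t+S)$ gives $f(\bar X)\le f(\bar X+S)$. Thus $\bar X$ is $k$-optimal. $\square$

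For $k=1$, the same order is reached by the following instance of [1, Algorithm 4.1], applied to (1) without constraints. The points are visited cyclically. The trial step $s$ globally minimizes the third-order Taylor polynomial of $\phi_i$ plus $\sigma\|s\|^4$, and it is accepted if $\phi_i(s)\le-\alpha\|s\|^4$. The value $\sigma=0$ is tried first. If that model has no minimizer or the step is rejected, $\sigma=\sigma_{\min}$ is used.

**Theorem 5.2.** *Assume that the data are complete, $0<\alpha\le\frac14$, and $\sigma_{\min}=\frac n2-\frac14$. Then this algorithm is well defined and $\lim_tf(X^t)\le(72dn)^2f^*$ for every $X^0$.*

*Proof:* At any configuration, the quartic part of $\phi_i(s)$ is $\frac{n-1}{2}\|s\|^4$. The model with $\sigma=\sigma_{\min}$ is therefore exactly $\phi_i(s)+\frac14\|s\|^4$. Its minimum is attained and is nonpositive, so the step is accepted.

The descent condition implies that the steps tend to zero. Let $\bar X$ be a limit point of the centered iterates at the beginnings of cycles. Along the corresponding cycles, all the centered iterates converge to $\bar X$. At each iteration, the minimum of the accepted model is at most $\phi_i(s)+\frac14\|s\|^4$ for every $s$, and this minimum tends to zero. Hence $\bar X$ satisfies (6) with $\beta=\frac12$, and Theorem 4.3 applies. $\square$

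**Remark.** Condition (6) says that $s=0$ globally minimizes every third-order model with $\sigma=(n-\beta)/2$. It is a global form of the inclusive optimality conditions of [1]. By Theorem 4.3, it implies a finite ratio whenever $\sigma<n/2$. For $n\ge100d$ this threshold is exact. To see this, take $\lambda=\mu$ in the construction of Section 3. Then $f^*=0<f(X)$, the configuration $X$ is still stationary, and $C\succeq q_iI$ for all $i$. By (7), condition (6) holds with $\beta=0$.

## 6 Discussion

1. Theorem 3.2 makes no assumption on how the steps are computed. It covers every order $p$ in [1], the use of $f$ as its own model, and cyclic, random, or greedy selection. It also covers the reflection strategy of [1, Algorithm 7.1], since the reflections applied to one point amount to a single monotone move. Adding descent steps of sufficiently small length in all the variables does not help, because they cannot cross the shell used in the proof.

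2. The quantity $2\sqrt{f^*}$ is the distance from $\delta$ to the exact $d$-dimensional data. When it is zero, the upper bounds force $f(X)=0$ at every $1$-optimal configuration. The examples show how fragile this is. Their data are within relative distance $22k/n$ of the squared distances of $Y$, and yet a whole coordinate of $Y$ is lost at a $k$-optimal configuration.

3. The lower bounds are worst-case statements over initial points. They do not show that a spectral initialization falls into the trap, or that a random one does so with high probability. The missing pairs in Theorem 3.3 are chosen adversarially, not by the distance cutoff used in the molecular experiments of [1]. The upper bounds concern limiting values, not the cost of reaching them.

## 7 Conclusions

For the complete squared stress in fixed dimension, the best ratio that a monotone method moving $k$ points at a time can guarantee from arbitrary initial points is $\Theta(n^2/k^2)$. With one-point blocks, a suitably regularized third-order method already reaches this order, so models of higher order cannot improve it.

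Two questions about the dependence on $d$ remain open. We do not know whether $\Gamma(n,d,k)=\Theta(d^2n^2/k^2)$ persists for $k\ge2$ when $n/k$ lies between $100d$ and $100d^2$. Nor do we know whether the factor $d^2$, which is necessary for $k$-optimal configurations, can also be forced on an open set of initial points.
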